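# Does the equivalence of regret minimization and gradient equilibrium need approachability?

Claude

*Autonomous unpublished manuscript*

Lee et al. (n.d., Theorems 6 and 7) proved that regret minimization (RM) and gradient equilibrium (GEQ) are equivalent: a black-box algorithm for either problem solves the other at the same error rate. Their proof composes four reductions through conic Blackwell approachability, two of them taken from Abernethy et al. (2011). The conference paper (Lee et al., 2026) also passes through approachability.

This note proves the equivalence directly, using only first-order optimality, the gradient inequality for convex functions, and Cauchy–Schwarz. The main step is to read the output of the GEQ algorithm as the coefficients of a quadratic, and to play a maximizer of that quadratic. This removes the lifted cone, its polar, the projection onto the cone, and Blackwell's condition. The converse rests on one identity and needs no restarts. The assumptions, oracle dimensions and rates are those of the original theorems, and each reduction makes one oracle call per round.

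## 1 Preliminaries

We use the definitions of Lee et al. (n.d.). All norms are Euclidean. For $a\in\mathbb R$ and $w\in\mathbb R^d$, let $a\oplus w\in\mathbb R^{d+1}$ be their concatenation. Let $\operatorname{dir}(x)=x/\|x\|$ for $x\ne0$, and $\operatorname{dir}(0)=0$. Thus $\langle\operatorname{dir}(x),x\rangle=\|x\|$ for every $x$. An *error rate function* is a positive, increasing function $\phi$ with $\phi(T)=o(T)$.

### 1.1 Regret minimization

A valid RM problem $(\mathbb R^d,\mathcal Z,\mathcal L)$ consists of:

- a nonempty closed convex set $\mathcal Z\subseteq\mathbb R^d$ whose points have norm at most $B$;
- a set $\mathcal L$ of convex differentiable losses on $\mathcal Z$ that are $L$-Lipschitz, understood as usual to mean $\|\nabla\ell(z)\|\le L$ on $\mathcal Z$.

In round $t$ the learner plays $z_t\in\mathcal Z$, the adversary picks $\ell_t\in\mathcal L$, and $\nabla\ell_t(z_t)$ is revealed. The regret is

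$$\Phi_R(\ell_{1:T},z_{1:T})=\max_{u\in\mathcal Z}\sum_{t=1}^T\big(\ell_t(z_t)-\ell_t(u)\big).$$

An RM algorithm $\mathcal A_R$ maps the past gradients to the next decision. It knows $\mathcal Z$ but not $\mathcal L$. It has error rate function $\phi_R$ if it guarantees $\Phi_R=O(\phi_R(T))$ on valid problems.

### 1.2 Gradient equilibrium

A valid GEQ problem $(\mathbb R^d,\mathcal G)$ consists of a set $\mathcal G$ of maps $g:\mathbb R^d\to\mathbb R^d$, not necessarily continuous or gradient fields. For some $L,h\ge0$, every $g\in\mathcal G$ must be:

- *bounded:* $\|g(\theta)\|\le L$ for all $\theta$;
- *restorative:* $\langle g(\theta),\theta\rangle\ge0$ whenever $\|\theta\|\ge h$.

In round $t$ the learner plays $\theta_t\in\mathbb R^d$, the adversary picks $g_t\in\mathcal G$, and $g_t(\theta_t)$ is revealed. The error is

$$\Phi_G(g_{1:T},\theta_{1:T})=\Big\|\sum_{t=1}^Tg_t(\theta_t)\Big\|.$$

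A GEQ algorithm $\mathcal A_G$ maps the vectors revealed so far to the next decision. It knows only the dimension. It has error rate function $\phi_G$ if it guarantees $\Phi_G=O(\phi_G(T))$ on valid problems.

## 2 Reductions

### 2.1 Reducing GEQ to RM

Given a valid GEQ problem, we run $\mathcal A_R$ on the valid RM problem

$$\mathcal Z=\{z\in\mathbb R^d:\|z\|\le1\},\qquad\mathcal L=\{\langle v,\cdot\rangle:\|v\|\le L\}.\tag{1}$$

Controlling a norm through regret on the unit ball is the method of Abernethy et al. (2011). Playing the oracle's direction at a doubling radius is due to Lee et al. (n.d.), and Algorithm 1 is their Algorithm 6 with the restarts deleted. The idea of letting an oracle absorb a few failed rounds appears in the robust approachability oracles of Lee et al. (2026). Here no robustness assumption is placed on $\mathcal A_R$.

> **Algorithm 1** GEQ from RM
>
> **Require:** RM algorithm $\mathcal A_R$ for (1)
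>
> Set $\alpha=1$. For $t=1,2,\dots$:
> 1. Receive $z_t$ from $\mathcal A_R$ and play $\theta_t=\alpha\operatorname{dir}(z_t)$.
> 2. Observe $g_t(\theta_t)$ and pass it to $\mathcal A_R$ as the gradient of $\ell_t=\langle g_t(\theta_t),\cdot\rangle$.
> 3. If $\ell_t(z_t)<0$, call the round *bad* and double $\alpha$.

**Lemma 1.** *On a valid GEQ problem, at most $\lceil\log_2\max\{1,h\}\rceil$ rounds are bad, however the $z_t$ are chosen.*

*Proof.* In the $k$th bad round $z_t\ne0$, so $\|\theta_t\|=2^{k-1}$ and $\langle g_t(\theta_t),\theta_t\rangle<0$. Restorativity forces $2^{k-1}<h$. Hence $h>1$ and $k\le\lceil\log_2h\rceil$. □

### 2.2 Reducing RM to GEQ

Given a valid RM problem, we build a GEQ problem in $\mathbb R^{d+1}$. For each $\theta=a\oplus w$, fix a point

$$z(\theta)\in\operatorname*{arg\,max}_{u\in\mathcal Z}\Big\{\langle w,u\rangle-\frac a2\|u\|^2\Big\}.\tag{2}$$

Since $\mathcal Z$ is compact, a maximizer exists whatever the sign of $a$. For $\ell\in\mathcal L$, write $z=z(\theta)$ and $g=\nabla\ell(z)$, and define

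$$q=g+\|g\|\operatorname{dir}(w-az),\qquad G_\ell(\theta)=\big(-\langle q,z\rangle\big)\oplus q.\tag{3}$$

The ingredients are familiar. For $a>0$, (2) is the Euclidean dual averaging map (Nesterov, 2009). Adding a normal vector of length $\|g\|$ to the gradient comes from the constraint set reduction of Cutkosky and Orabona (2018). The extra coordinate is that of Abernethy et al. (2011), and using a normal vector to obtain restorativity is the idea of Lee et al. (n.d.).

The difference from Lee et al. is the order of operations. They lift the gradient to $\mathbb R^{d+1}$ and correct it there, which requires the geometry of the cone over $\mathcal Z$. The choice (2) makes $w-az$ normal to $\mathcal Z$ itself, so we can correct first and lift afterwards.

**Lemma 2.** *Let $c=\sqrt{1+B^2}$. For all $\ell\in\mathcal L$, $\theta\in\mathbb R^{d+1}$ and $u\in\mathcal Z$,*

$$\text{(i) }\|G_\ell(\theta)\|\le2cL,\qquad\text{(ii) }\langle G_\ell(\theta),\theta\rangle\ge0,\qquad\text{(iii) }\ell(z(\theta))-\ell(u)\le-\langle G_\ell(\theta),1\oplus u\rangle.$$

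*In particular, $\{G_\ell:\ell\in\mathcal L\}$ defines a valid GEQ problem with $h=0$.*

*Proof.* For (i), $\|G_\ell(\theta)\|\le c\|q\|\le2c\|g\|\le2cL$.

For (ii), put $n=w-az$. By Cauchy–Schwarz,

$$\langle G_\ell(\theta),\theta\rangle=\langle q,w-az\rangle=\langle g,n\rangle+\|g\|\|n\|\ge0.$$

For (iii), note that $n$ is the gradient of the objective in (2) at its maximizer $z$. The segment from $z$ to $u$ lies in $\mathcal Z$, so the directional derivative $\langle n,u-z\rangle$ is at most zero. This does not require the objective to be concave. Since $\ell$ is convex and $q-g$ is a nonnegative multiple of $n$,

$$\ell(z)-\ell(u)\le\langle g,z-u\rangle\le\langle q,z-u\rangle=-\langle G_\ell(\theta),1\oplus u\rangle.\qquad\square$$

> **Algorithm 2** RM from GEQ
>
> **Require:** GEQ algorithm $\mathcal A_G$ on $\mathbb R^{d+1}$
>
> For $t=1,2,\dots$:
> 1. Receive $\theta_t$ from $\mathcal A_G$ and play $z_t=z(\theta_t)$.
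> 2. Observe $\nabla\ell_t(z_t)$, compute $G_{\ell_t}(\theta_t)$ from it by (3), and pass the result to $\mathcal A_G$.

### 2.3 RM and GEQ are equivalent

Theorems 3 and 4 are the two directions of the equivalence, corresponding to Theorems 6 and 7 of Lee et al. (n.d.). Neither algorithm needs to know $L$, $h$ or $T$. Both inequalities hold on every realized sequence, so the adversary may be adaptive.

**Theorem 3.** *Let $(\mathbb R^d,\mathcal Z,\mathcal L)$ be a valid RM problem, and let $\mathcal A_G$ have error rate function $\phi_G$. For all $T\ge1$ and $\ell_1,\dots,\ell_T\in\mathcal L$, writing $G_t=G_{\ell_t}$, Algorithm 2 satisfies*

$$\Phi_R(\ell_{1:T},z_{1:T})\le\sqrt{1+B^2}\;\Phi_G(G_{1:T},\theta_{1:T})=O(\phi_G(T)).$$

*Proof.* For any $u\in\mathcal Z$, summing Lemma 2(iii) and applying Cauchy–Schwarz gives

$$\sum_{t=1}^T\big(\ell_t(z_t)-\ell_t(u)\big)\le-\Big\langle\sum_{t=1}^TG_t(\theta_t),\,1\oplus u\Big\rangle\le\sqrt{1+B^2}\,\Big\|\sum_{t=1}^TG_t(\theta_t)\Big\|.$$

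By Lemma 2(i) and (ii), $\mathcal A_G$ faces a valid GEQ problem, so the last norm is $O(\phi_G(T))$. □

**Theorem 4.** *Let $(\mathbb R^d,\mathcal G)$ be a valid GEQ problem, and let $\mathcal A_R$ have error rate function $\phi_R$. For all $T\ge1$ and $g_1,\dots,g_T\in\mathcal G$, Algorithm 1 satisfies*

$$\Phi_G(g_{1:T},\theta_{1:T})\le\Phi_R(\ell_{1:T},z_{1:T})+Lm=O(\phi_R(T)),$$

*where $m\le\lceil\log_2\max\{1,h\}\rceil$ is the number of bad rounds up to time $T$.*

*Proof.* The minimum of $\langle v,\cdot\rangle$ over the unit ball is $-\|v\|$. Taking $v=\sum_tg_t(\theta_t)$ gives

$$\Phi_G(g_{1:T},\theta_{1:T})=\Phi_R(\ell_{1:T},z_{1:T})-\sum_{t=1}^T\ell_t(z_t).\tag{4}$$

Each $\ell_t(z_t)$ is at least $-L$ in a bad round and at least $0$ otherwise, which proves the inequality. The regret is $O(\phi_R(T))$ because (1) is valid. So is $Lm$, by Lemma 1 and because $\phi_R(T)\ge\phi_R(1)>0$. □

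This completes the proof of the equivalence.

### 2.4 Remarks on the reductions

The proofs above do not depend on the following remarks.

**One projection per round suffices.** If $a>0$, then $z(\theta)$ is the Euclidean projection of $w/a$ onto $\mathcal Z$. If $a\le0$, problem (2) may be hard to solve, but it can be skipped. For such $\theta$, play a fixed $z_0\in\mathcal Z$ and replace (3) by

$$G_\ell(\theta)=\big(-2B\|g\|\big)\oplus0,\qquad g=\nabla\ell(z_0).$$

Lemma 2 still holds: (i) because $B\le c$, (ii) because $-2aB\|g\|\ge0$, and (iii) because $\ell(z_0)-\ell(u)\le\langle g,z_0-u\rangle\le2B\|g\|$. Theorem 3 therefore holds with an overhead per round of at most one projection onto $\mathcal Z$ and $O(d)$ arithmetic operations.

**The extra coordinate cannot be dropped in general.** In one-dimensional GEQ, play $\theta_t=-\sum_{s<t}g_s(\theta_s)$. If $|\theta_t|>h$, restorativity gives $|\theta_{t+1}|\le\max\{|\theta_t|,L\}$. Otherwise $|\theta_{t+1}|\le h+L$. Thus $\Phi_G=|\theta_{T+1}|\le h+L$ for all $T$.

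In contrast, take $\mathcal Z=[-1,1]$ and $\ell_t(z)=\varepsilon_tz$ with independent uniform signs $\varepsilon_t$. In this standard example every learner has expected regret $\mathbb E|\sum_t\varepsilon_t|=\Omega(\sqrt T)$. So one-dimensional RM has no rate-preserving reduction to one-dimensional GEQ.

**The original algorithms are also covered.** Lee et al. (n.d.) state their theorems for their own Algorithms 5 and 6. The proofs in Section 2.3 give those statements as well.

Their Algorithm 6 is Algorithm 1 with $\mathcal A_R$ restarted after each bad round, so Lemma 1 still applies. Deleting the bad rounds leaves $m+1$ stretches, possibly empty. By (4), the sum of the $g_t(\theta_t)$ over the $j$th stretch has norm at most the regret $\Phi_R^{(j)}$ on that stretch. The triangle inequality then gives their bound

$$\Phi_G\le\sum_{j=1}^{m+1}\Phi_R^{(j)}+Lm=O(\phi_R(T)).$$

Their Algorithm 5 projects $\theta$ onto the closed convex cone $K$ generated by $\{1\}\times\mathcal Z$. It writes the projection as $p=\lambda(1\oplus z)$ with $\lambda\ge0$ and $z\in\mathcal Z$, plays $z$, and feeds back

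$$G=-f+\max\{0,\langle f,\operatorname{dir}(r)\rangle\}\operatorname{dir}(r),\qquad f=\langle g,z\rangle\oplus(-g),\quad g=\nabla\ell(z),\quad r=\theta-p.$$

The proof of Theorem 3 needs only (i)–(iii), which we check by specializing their computation. Property (i) follows from $\|G\|\le2\|f\|\le2cL$. The projection inequality says that $\langle r,k-p\rangle\le0$ for $k\in K$. Taking $k=0$, $2p$ and $1\oplus u$ gives $\langle r,p\rangle=0$ and $\langle r,1\oplus u\rangle\le0$. Also $\langle f,p\rangle=0$. Therefore

$$\langle G,\theta\rangle=-\langle f,r\rangle+\max\{0,\langle f,r\rangle\}\ge0,\qquad-\langle G,1\oplus u\rangle\ge\langle g,z-u\rangle\ge\ell(z)-\ell(u),$$

which are (ii) and (iii).

## References

Jacob Abernethy, Peter L. Bartlett, and Elad Hazan. *Blackwell approachability and no-regret learning are equivalent*. In Proceedings of the 24th Annual Conference on Learning Theory, pages 27–46, 2011.

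Ashok Cutkosky and Francesco Orabona. *Black-box reductions for parameter-free online learning in Banach spaces*. In Proceedings of the 31st Conference on Learning Theory, 2018. arXiv:1802.06293.

Brian W. Lee, Nika Haghtalab, Michael I. Jordan, and Ryan J. Tibshirani. *Are regret minimization and gradient equilibrium equivalent problem frameworks?* Manuscript, n.d.

Brian W. Lee, Nika Haghtalab, Michael I. Jordan, and Ryan J. Tibshirani. *Blackwell approachability and gradient equilibrium are equivalent*. In Proceedings of the 39th Conference on Learning Theory, PMLR 336:4585–4587, 2026. Full version: arXiv:2606.27315.

Yurii Nesterov. *Primal-dual subgradient methods for convex problems*. Mathematical Programming, 120(1):221–259, 2009.
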